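# How Many Comparisons Make Preference Learning Robust to Rescaling?

Claude

*Autonomous unpublished manuscript*

## Abstract

The preferences predicted by a linear support vector machine depend on the units in which the features are measured. Wilson and Montazery proposed inferring only those preferences that are predicted under every rescaling. We determine, up to logarithmic factors, how much data this requires, given $n$ independent Gaussian features and $m$ noise-free comparisons. The machine is accurate as soon as $m$ is large compared with $n$. Nevertheless, for every user, almost every prediction can be reversed by a change of units until $m$ reaches $n^{9/7}$. This exponent is exact for users whose weights have comparable magnitudes, and for a random user the exact exponent is $11/8$. Both improve polynomially on the $n^{3/2}$ comparisons needed for inference from all compatible weight vectors. We also show that the rescaling-based relation errs with superpolynomially small probability until $m$ reaches $n^{5/3}$, and that this exponent cannot be improved.

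## 1 Introduction

A system that helps a user choose among many alternatives can usually ask about only a few of them, and must predict the remaining preferences. A standard method fits a linear utility function with maximum margin to a set of pairwise comparisons [Joachims, 2002]. Like any linear support vector machine (SVM), it can give different answers when a feature is measured in different units.

Wilson and Montazery [2016] proposed keeping only the predictions on which all rescalings agree. They characterised the weight vectors that some rescaling can produce, called the *rescale-optimal* vectors, and later studied further invariances [Montazery and Wilson, 2017; 2021]. In their experiments the new relation decided 60% of test pairs. The cone-based relation, which requires agreement among all weight vectors compatible with the inputs [Marinescu *et al.*, 2013], decided 8%.

Two questions govern whether the proposal is useful. How much data is needed before the relation decides most pairs? And are the pairs it decides more reliable than ordinary SVM predictions? The first is also a basic question about the SVM itself, since it asks when a typical prediction stops depending on arbitrary choices of units. The same set of vectors arises in the study of optimisers: the limiting direction of AdaGrad on separable data is rescale-optimal [Qian and Qian, 2019].

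For Gaussian features, the two neighbouring relations are well understood. A single SVM has error of order $n/m$, which is optimal [Long, 1995], and precise asymptotics are known for a fixed scaling when $m$ is proportional to $n$ [Deng *et al.*, 2019]. Cone-based inference is the reliable learning of Rivest and Sloan [1988], also called perfect selective classification [El-Yaniv and Wiener, 2012]. About $n^{3/2}$ comparisons suffice for it, because the disagreement coefficient has order $\sqrt n$ [Hanneke, 2007]. For inference under all rescalings, we know of no earlier upper bound better than this inherited one, and no superlinear lower bound.

In this paper we answer both questions in the Gaussian model. Ignoring logarithms, every user requires $n^{9/7}$ comparisons, and this number suffices when the user's weights have comparable magnitudes. For such a user, changing each unit by a factor $1+o(1)$ is already enough to reverse predictions below the threshold. Between $n^{9/7}$ and $n^{5/3}$ comparisons the relation decides almost every pair and almost never errs. Beyond $n^{5/3}$ it makes almost all the errors of the SVM.

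The exponent arises as follows. Rescaling acts like a tilt, of size about $n/m$, of the objective of a random linear program. The $k$ smallest multipliers of this program have size about $k/n^2$. A suitable tilt of size $(k/n)^2$ removes them all, and makes a whole $k$-dimensional face optimal. This face has Gaussian width $k^{3/2}/m$. Setting $(k/n)^2=n/m$ gives width $n^{9/4}/m^{7/4}$, which equals one at $m=n^{9/7}$. We make this argument rigorous, and prove that no other rescaling does substantially more.

The idea of releasing the constraints with the smallest multipliers comes from the physics of jamming [Wyart, 2012]. Franz and Parisi [2016] applied it to the perceptron, and predicted by the replica method that small multipliers and slacks in a random linear program have non-singular distributions. Integrating over the optimal basis goes back to the probabilistic analysis of the simplex method [Borgwardt, 1987; Spielman and Teng, 2004]. We also use Gordon's comparison theorem [Gordon, 1988] and the small-ball method [Mendelson, 2015]. Friedlander *et al.* [2025] study perturbations small enough to leave the optimum of a linear program unchanged, whereas ours change many basic constraints.

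Section 2 defines the model and states the main results. Section 3 finds the distribution of the optimal basis, and Section 4 uses it to prove the lower bounds. Sections 5 and 6 prove the upper bounds.

## 2 Rescaling with Random Preference Inputs

In this section we recall the preference relations, state our results, and express rescaling in terms of a linear program.

### 2.1 Some Terminology

For $v\in\mathbb R^n$ we write $v(j)$ for the $j$th coordinate, $|v|$ for the Euclidean norm, and $\hat v=v/|v|$. The vector $v_S$ equals $v$ on $S$ and zero elsewhere. Pointwise multiplication is denoted by $\odot$, and orthogonal projection onto $W$ by $P_W$. Two vectors *agree on signs* if corresponding coordinates are both positive, both negative or both zero. For a bounded set $A$ and a standard Gaussian vector $g$, let

$$\operatorname{rad}(A)=\sup_{x\in A}|x|,\qquad \operatorname{wid}(A)=\mathbb E\Big[\sup_{x\in A}g\cdot x-\inf_{x\in A}g\cdot x\Big].$$

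Throughout, $n$ is large and

$$n^{1.01}\le m\le n^2,\qquad \eta=n/m,\qquad L=\log n.$$

Any fixed exponent above 1 could replace 1.01. We use only that positive powers of $\eta$ are eventually smaller than negative powers of $L$.

The letters $c,C$ denote positive absolute constants, which may change from line to line, and $x\lesssim y$ means $x\le L^Cy$. We do not optimise powers of $L$. A probability is *negligible* if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

We use standard concentration, symmetrisation and contraction inequalities [Boucheron *et al.*, 2013], and two standard facts.

**(F1)** Suppose a random vector $x$ lies in a subspace of $\mathbb R^n$ of dimension at least $n/2$, and its law is invariant under the orthogonal maps of that subspace. For fixed $v$, w.o.p. $|x\cdot v|\le L|x||v|/\sqrt n$. In particular, w.o.p. $\|x\|_\infty\le L|x|/\sqrt n$.

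**(F2)** If $Y$ is a standard Gaussian $j\times N$ matrix, $j\le N$, and $f$ is fixed, then the shortest solution of $Yx=f$ has squared norm distributed as $|f|^2/\chi^2_{N-j+1}$.

### 2.2 Three Preference Relations

The definitions here are those of Wilson and Montazery [2016]. A preference for one alternative over another is recorded as the difference of their feature vectors. Given such inputs $\Lambda=\{\lambda_1,\dots,\lambda_m\}$, a vector $w$ is *compatible* if $w\cdot\lambda_i>0$ for all $i$. Let

$$G=\{w: w\cdot\lambda_i\ge1\text{ for all }i\}.$$

An element of $G$ is *rescale-optimal* if it minimises $|\tau\odot w|$ over $G$ for some strictly positive $\tau$. These are the SVM solutions under all choices of units, expressed in the original units.

Each of three relations prefers $\alpha$ to $\beta$ when $w\cdot(\alpha-\beta)>0$ for all $w$ in some set. For $>^{mm}_\Lambda$ the set consists of the minimum-norm element of $G$. For $\gg_\Lambda$ it consists of the rescale-optimal vectors, and for $\gg^*_\Lambda$ of all compatible vectors.

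A vector $w\in G$ is *pointwise undominated* if no other $v\in G$ has $v(j)$ between $0$ and $w(j)$ for all $j$. We need the following results of Wilson and Montazery [2016, Theorem 5; Lemma 2 and Theorem 4].

**(W1)** A non-zero $w\in G$ is rescale-optimal if and only if some non-negative combination of the $\lambda_i$ with $w\cdot\lambda_i=1$ agrees on signs with $w$.

**(W2)** A pointwise undominated element of a polyhedron is rescale-optimal in it, provided that it has no zero coordinate.

**Lemma 1** *Every pointwise undominated $w\in G$ is a limit of rescale-optimal vectors.*

**Proof:** Let $T$ be the support of $w$. By (W2), $w$ minimises $|\tau\odot v|$ over $G\cap\mathbb R^T$ for some strictly positive $\tau\in\mathbb R^T$. Extend $\tau$ by the value $M$ outside $T$, and let $w_M$ be the minimiser over $G$. Then $|\tau\odot w_M|\le|\tau\odot w|$, and the right-hand side does not depend on $M$. As $M\to\infty$, the $w_M$ are therefore bounded, and every limit point is a minimiser in $G\cap\mathbb R^T$. By strict convexity it equals $w$. □

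### 2.3 The Random Model and the Main Results

The *user* is a unit vector $u\in\mathbb R^n$. Each $\lambda_i$ is an independent standard Gaussian vector, multiplied by the sign that makes $u\cdot\lambda_i$ positive. A query is a new pair of alternatives, whose difference $\gamma$ is an independent standard Gaussian vector. Since $\gg_\Lambda$ and $\gg^*_\Lambda$ do not depend on units, this covers independent Gaussian features with arbitrary means and variances, with $u$ the vector of standardised weights. The user is *balanced* if $|u(j)|\ge1/\sqrt{nL}$ for all $j$.

**Definition 1 (undecided and erroneous queries)** *Let $\mathrm{und}$ be the probability, over $\Lambda$ and $\gamma$, that $\gg_\Lambda$ prefers neither alternative of the query. Let $\mathrm{err}$ be the probability that it prefers the one that the user considers worse. Define $\mathrm{und}^*$ for $\gg^*_\Lambda$, and $\mathrm{err}^{mm}$ for $>^{mm}_\Lambda$, in the same way.*

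**Theorem 1**

*(i) For every user, $\mathrm{und}\gtrsim\min\{1,\,n^{9/4}/m^{7/4}\}$. If $m\le n^{9/7}/L^7$ then $\mathrm{und}\to1$.*

*(ii) For every balanced user, $\mathrm{und}\lesssim n^{9/4}/m^{7/4}$. For such a user, (i) remains true if only rescalings with $|\tau(j)-1|\le C/\sqrt L$ for all $j$ are allowed.*

*(iii) If the user is drawn uniformly from the unit sphere, and probabilities include this choice, then*
$$\min\{1,\,n^{11/6}/m^{4/3}\}\ \lesssim\ \mathrm{und}\ \lesssim\ n^{11/6}/m^{4/3}.$$
*If $m=o(n^{11/8})$ then $\mathrm{und}\to1$.*

The lower bounds are proved by finding two rescalings that give opposite strict preferences on the query.

**Theorem 2**

*(i) For every user, $\mathrm{err}$ is negligible if $m\le n^{5/3}/L^{18}$.*

*(ii) For every balanced user, $\mathrm{err}=(1-o(1))\,\mathrm{err}^{mm}$ if $m\ge n^{5/3}L^C$.*

For comparison, every learner has expected error at least $cn/m$ for some user [Long, 1995]. By rotational symmetry $\mathrm{err}^{mm}$ does not depend on $u$, so $\mathrm{err}^{mm}\ge c\eta$. The following baseline is essentially known, and we prove it in Section 2.4.

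**Proposition 1** *For every user, $\mathrm{und}^*$ is of order $\min\{1,n^{3/2}/m\}$, and it tends to 1 if $m=o(n^{3/2})$.*

**Example 1:** Take a balanced user and $m=n^{7/5}$. The SVM errs on a fraction of order $n^{-2/5}$ of queries, and $\gg^*_\Lambda$ decides almost none. The relation $\gg_\Lambda$ decides all but a fraction $n^{-1/5+o(1)}$, and errs with negligible probability.

### 2.4 Rescaling as a Tilt of a Linear Program

Let $V=u^\perp$, and write

$$\lambda_i=t_iu+z_i,\qquad \gamma=t_0u+g.$$

Here $z_i$ and $g$ are standard Gaussian in $V$, $t_0$ is standard normal, and $t_1,\dots,t_m$ are half-normal. All are independent. For $b\in V$ put

$$\kappa(b)=\min_{1\le i\le m}(t_i+z_i\cdot b).$$

The *slack* of input $i$ at $b$ is $t_i+z_i\cdot b-\kappa(b)$, and the input is *active* if its slack is zero. Define

$$\mathcal C=\{b:\kappa(b)>0\},\qquad \mathcal R=\{b\in\mathcal C:(u+b)/\kappa(b)\text{ is rescale-optimal}\}.$$

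For a *tilt* $y\in V$, consider the dual pair of linear programs

$$h(y)=\max_{b\in V}\,[\kappa(b)-y\cdot b]=\min\Big\{\sum p_it_i:\ p\ge0,\ \sum p_i=1,\ \sum p_iz_i=y\Big\}.$$

By (W1), $b\in\mathcal C$ belongs to $\mathcal R$ if and only if some convex combination $\mu$ of its active inputs agrees on signs with $u+b$. In that case complementary slackness shows that $b$ is optimal for the tilt $P_V\mu$, and

$$\sum_j|\mu(j)|\,|u(j)+b(j)|=\mu\cdot(u+b)=\kappa(b).\tag{1}$$

The next two lemmas are proved by standard methods in the appendix.

**Lemma 2** *Let $\theta$ be a unit vector in a $k$-dimensional Euclidean space, and let $r>0$ and $\beta\ge0$ satisfy $mre^{-\beta^2/20}\le k/100$. Consider constraints $c_i+v_i\cdot x\ge0$, where the $v_i$ are standard Gaussian and all the $c_i,v_i$ are independent. Suppose that at most $k+2$ of the $c_i$ are zero, and that there are at most $m$ others, each at least $\beta r$ and with density at most 1. Then, except with probability $Ce^{-ck}$, some solution has $x\cdot\theta=r$ and $|x|\le3r$.*

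**Lemma 3** *There is an absolute constant $C_0$ such that, for each fixed $R$, the following event $\mathcal E$ holds w.o.p., with $C$ depending on $R$.*

*(i) Every compatible $w$ has $w\cdot u>0$, and every $b\in\mathcal C$ has $|b|+\kappa(b)\le C_0\eta$.*

*(ii) If $|y|\le R$ then $h(y)\le C\eta$, and all optimal $b,p$ satisfy $|b|\le C\eta$ and $|p|^2\le CL/n$.*

*(iii) Every matrix formed from $n$ of the $z_i$ has operator norm at most $C\sqrt{nL}$.*

From now on $R$ is an absolute constant. Its value is determined from $C_0$ in the proof of Lemma 10.

On $\mathcal E$, the rescale-optimal vectors give the query the scores $t_0+g\cdot b$, $b\in\mathcal R$, up to positive factors. If the query is undecided, then $-t_0$ lies between the infimum and the supremum of $g\cdot b$. Hence, on $\mathcal E$,

$$\Pr(\text{undecided}\mid\Lambda)\le\operatorname{wid}(\mathcal R).\tag{2}$$

**Proof of Proposition 1:** The analogue of (2) and Lemma 3(i) give $\mathrm{und}^*\le C\eta\sqrt n$. Conversely, apply Lemma 2 in $V$ with $c_i=t_i$, $\beta=0$, $r=\eta/200$ and $\theta=\pm\hat g$. Halving the solutions gives points of $\mathcal C$ with $g\cdot b=\pm r|g|/2$. So, apart from a negligible event, the query is undecided whenever $|t_0|\le c\eta\sqrt n$. □

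## 3 The Distribution of the Optimal Basis

Here we fix a tilt $y$ with $|y|\le R$, and show that the $k$th smallest multiplier has size about $k/n^2$.

Almost surely, if $h(y)$ is finite, the optimal solutions $b=b_y$ and $p$ are unique. There are then exactly $n$ active inputs, and $p$ is positive on them. Call their index set $B$ the *basis*, regard $p$ as an element of $\mathbb R^B$, and write $\kappa=\kappa(b)$.

Let $U$ be the span of $b$ and $y$. Let $U^\perp$ be its orthogonal complement in $V$, of dimension $N\in\{n-3,n-2\}$. For $i\in B$ put $a_i=P_U(z_i-y)$, and let $X$ be the $n\times N$ matrix with rows $P_{U^\perp}z_i$. Then $X^Tp=0$, and $p$ belongs to the $N$-dimensional polytope

$$\mathcal A=\Big\{q\in\mathbb R^B:\ q\ge0,\ \sum q_i=1,\ \sum q_ia_i=0\Big\}.$$

Given $p$, let $\mathbb Q$ be the law under which the columns of $X$ are independent standard Gaussian vectors in $p^\perp$.

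**Lemma 4** *Condition on $(B,\kappa,b,a)$. Then the following hold.*

*(i) The inputs outside $B$ are independent of each other and of $X$. Each has its original law, conditioned on $t_i+z_i\cdot b>\kappa$.*

*(ii) The density of $p$ on $\mathcal A$ is proportional to $|p|^{-(N+2)}$.*

*(iii) Given $p$ as well, the law of $X$ has a density with respect to $\mathbb Q$ whose second moment is at most $n^2$. Thus an event that has probability $\pi$ when $X$ is drawn from $\mathbb Q$ has true probability at most $n\sqrt\pi$.*

**Proof:** Any $n$ inputs $B$ determine $(\kappa,b)$ through $t_i=\kappa-z_i\cdot b$. They form the basis exactly when $y$ lies in the convex hull of their $z_i$, and all other inputs satisfy $t_i+z_i\cdot b>\kappa$. This gives (i).

Change variables from $(t_i)_{i\in B}$ to $(\kappa,b)$. The Jacobian is the absolute determinant of the matrix with rows $(1,z_i)$. Let the columns of $O$ be an orthonormal basis of the direction space of $\mathcal A$. Given $(\kappa,b,a)$, the Jacobian is a constant multiple of $|\det O^TX|$, and the $t_i$, $i\in B$, are fixed. So $X$ has the standard Gaussian law, weighted by $|\det O^TX|$ and restricted to the event that $X^Tq=0$ for some $q\in\mathcal A$.

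The map $q\mapsto X^Tq$ on $\mathcal A$ also has Jacobian $|\det O^TX|$. For standard Gaussian $X$, the density of $X^Tq$ at zero is $(2\pi|q|^2)^{-N/2}$. By the Kac–Rice change of variables, the joint law of $(p,X)$ is therefore proportional to

$$|p|^{-N}(\det O^TX)^2\,dp\,\mathbb Q(dX).$$

Under $\mathbb Q$, the columns of $O^TX$ have a covariance matrix with determinant $(|p|^2-|O^Tp|^2)/|p|^2$. The numerator is constant on $\mathcal A$. Hence $(\det O^TX)^2$ is distributed as a constant multiple of $|p|^{-2}\prod_{i=1}^N\chi^2_i$, with independent factors. This gives (ii). The normalised product has second moment $\prod_{i=1}^N(i+2)/i\le n^2$, and Cauchy–Schwarz completes (iii). □

**Definition 2 (regular basis)** *The basis is regular if, for a suitable absolute constant $C$,*

*(a) $\eta/L^3\le h(y)\le C\eta$ and $\eta/L^4\le|b|\le C\eta$;*

*(b) $|p|^2\le CL/n$ and $\sum_{i\in B}|a_i|^2\le CnL$; and*

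*(c) $\sum_ip_i|\theta\cdot a_i|\ge L^{-3}$ for every unit vector $\theta\in U$.*

Regularity depends only on $(B,\kappa,b,a,p)$. We may therefore assume it when applying parts (i) and (iii) of Lemma 4.

**Lemma 5** *The probability that $\mathcal E$ holds and the basis is not regular is at most $e^{-n/L^3}$.*

**Proof:** The upper bounds in (a) and (b) follow from Lemma 3. Consider the independent planar points $(t_i/\eta,\,z_i\cdot\hat y)$, where $\hat y$ is any fixed unit vector of $V$ if $y=0$. Call a point *low* if $t_i\le2C\eta$, with $C$ as in Lemma 3(ii). On $\mathcal E$, low points carry at least half of the mass of $p$, by Markov's inequality.

A given point is low and lies in a given strip of width $\delta$ with probability at most $C'\eta\delta$. Points in a strip of width $\delta$ all lie within distance $\delta$ of the line through the two that are furthest apart. Take $\delta$ to be a large constant times $L^{-2}$. By a Chernoff bound and a union bound over pairs, except with probability $e^{-n/L^3}$, every strip of width $\delta$ contains $O(n/L^2)$ low points. By (b), these have mass $o(1)$. So every such strip misses at least a quarter of the mass of $p$.

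Applying this to the strip $|t_i|\le\eta/L^2$ gives $h(y)\ge\eta/(4L^2)$. Applying it to $|t_i-\kappa|\le\eta/L^2$, and using Lemma 3(iii), gives

$$\frac{\eta}{4L^2}\le\sum_ip_i|z_i\cdot b|\le CL|b|.$$

This proves (a). For (c), write $\theta=\theta_1b/\eta+\theta_2\hat y$. Since $|b|\le C\eta$, we have $|\theta_1|+|\theta_2|\ge c$. On $B$, the quantity $\theta\cdot a_i$ equals $-\theta_1t_i/\eta+\theta_2z_i\cdot\hat y$ plus a constant. So $|\theta\cdot a_i|\le L^{-2}$ also describes a strip of width at most $\delta$, and (c) follows. □

**Proposition 2** *Let $L^2\le k\le n/L^6$, and let $p_{(k)}$ be the $k$th smallest multiplier.*

*(i) The probability that the basis is regular and $p_{(k)}\le k/(n^2L^6)$ is at most $e^{-k}$.*

*(ii) The probability that $h(y)$ is finite and $p_{(k)}>Ck/n^2$ is at most $2e^{-k}$.*

**Proof:** Condition on $(B,\kappa,b,a)$.

(i): Put $\epsilon=k/(n^2L^6)$ and $\delta=L^{-3}/8$. We may assume $\sum|a_i|\le Cn\sqrt L$, since otherwise the basis is not regular. For a set $I\subseteq B$ of size $k$, let $\mathcal B_I$ consist of those $p\in\mathcal A$ that make the basis regular and satisfy $p_i\le\epsilon$ on $I$. Suppose it is non-empty.

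Let $\mathcal S$ be the convex set of probability vectors $q$ that vanish on $I$ and have $|q|\le L/\sqrt n$. Given a unit vector $\theta\in U$, take some $p\in\mathcal B_I$, double the coordinates with $\theta\cdot a_i>0$, delete those in $I$, and normalise. The result $q$ lies in $\mathcal S$. Since $\sum p_ia_i=0$, regularity gives

$$\sum_iq_i\,\theta\cdot a_i\ge\tfrac12\Big(\tfrac12L^{-3}-2\epsilon\sum_i|a_i|\Big)\ge\delta.$$

Thus $\{\sum q_ia_i:q\in\mathcal S\}$ contains the ball of radius $\delta$ in $U$. Put $\beta_i=\delta/(\delta+|a_i|)$. For each $i\in I$ we can now fix $q^i\in\mathcal S$ such that $\beta_ie_i+(1-\beta_i)q^i\in\mathcal A$.

For $s\in[0,1/(nL)]^I$, define a homothety from $\mathcal A$ into itself by

$$T_s(p)=\Big(1-\sum_{i\in I}s_i\Big)p+\sum_{i\in I}s_i\big(\beta_ie_i+(1-\beta_i)q^i\big).$$

Its Jacobian is at least $e^{-k}$. For $p\in\mathcal B_I$, using $|p|^2\ge1/n$,

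$$|T_s(p)|\le\sqrt{|p|^2+3k/n^2}+k/n^{3/2}\le(1+3k/n)|p|.$$

Lemma 4(ii) therefore gives $\Pr(T_s\mathcal B_I)\ge e^{-4k}\Pr(\mathcal B_I)$. On the other hand, $p'\in T_s\mathcal B_I$ forces $p'_i-s_i\beta_i\in[0,\epsilon]$ for all $i\in I$. Averaging over $s$ yields

$$\Pr(\mathcal B_I)\le e^{4k}\prod_{i\in I}\frac{\epsilon nL}{\beta_i}.$$

Since $\sum_{i\in B}1/\beta_i\le nL^4$, the sum over all $I$ is at most $(e^4\epsilon n^2L^5)^k/k!\le e^{-k}$.

(ii): Let $T=\chi^2_{N+2}/|p|^2$, with an independent numerator. By Lemma 4(ii), the density of $p$ given $T$ is proportional to $e^{-T|p|^2/2}$. Also $T\le2n^2$, except with probability $e^{-cn}$.

Choose $\lfloor n/4\rfloor$ disjoint quadruples in $B$. As $\mathcal A$ is defined by at most three equations, each quadruple supports a non-zero direction parallel to $\mathcal A$. Condition on $T$, and on $p$ modulo the span of these directions. The quadruples are then independent, and each ranges over a segment on which its total mass is constant.

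At least $n/9$ quadruples have mass at most $8/n$. On the segment of such a quadruple the density varies by a factor of at most $e^{64}$, and some coordinate vanishes at an endpoint. For $\epsilon\le1/n$, this coordinate is at most $\epsilon$ with probability at least $cn\epsilon$. Taking $\epsilon=Ck/n^2$ and applying a Chernoff bound proves (ii). □

## 4 Rescalings That Reverse a Preference

We now prove the lower bounds. We first move from the untilted optimum along a face, in the direction of the query, and then show that the point reached is rescale-optimal.

### 4.1 A Wide Face

In this subsection and the next, the user is arbitrary and $y=0$. Then $U$ is the line through $b_0$, and we regard $a_i=z_i\cdot\hat b_0$ as a number. Put

$$k=\lfloor n\sqrt\eta/L^8\rfloor,\qquad K=\lfloor n\sqrt\eta/L^3\rfloor,\qquad r=\frac{k}{200m},\qquad \ell=\frac{r\sqrt k}{2}.$$

Thus $\ell$ is of order $L^{-12}n^{9/4}/m^{7/4}$.

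Let $I$ index the $k$ smallest multipliers, and let $J=B\setminus I$. Let $J'$ be $B$ with the $K$ smallest multipliers removed. Write $p(J)=\sum_{i\in J}p_i\ge1/2$. By Lemma 5 and Proposition 2, w.o.p. the basis is regular and

$$|p_I|\le\frac{Ck^{3/2}}{n^2},\qquad \sum_{i\in I}p_i\le\eta,\qquad p_l\ge\frac{K}{n^2L^6}\quad(l\in J').\tag{3}$$

**Lemma 6** *W.o.p., $t_i\le CL\eta$ and $|a_i|\le CL^5$ for all $i\in B$.*

**Proof:** Let $(\kappa',b')$ be the untilted optimum with input $i$ omitted. By Lemma 3, w.o.p. $\kappa'$ and $|b'|$ are at most $C\eta$. By independence, w.o.p. $|z_i\cdot b'|\le L|b'|$. If $i\in B$ then $t_i+z_i\cdot b'<\kappa'$, which bounds $t_i$. Finally, $|a_i|=|\kappa-t_i|/|b_0|$. □

Let $\sigma_l$ be the slack of input $l$ at $b_0$. Define the $(k-1)$-dimensional space

$$E=\{x\in U^\perp: z_l\cdot x\text{ has the same value for all }l\in J\},$$

and let $\theta$ be the unit vector in the direction of $P_Eg$. Let $x$ be the shortest element of $E$ satisfying

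$$x\cdot\theta=r,\qquad z_i\cdot x\ge0\quad(i\in I),\qquad \sigma_l+z_l\cdot x\ge0\quad(l\notin B).\tag{4}$$

**Lemma 7** *W.o.p., $x$ exists, $|x|\le3r$ and $g\cdot x\ge\ell$. Moreover $b_0+x\in\mathcal C$, and all inputs in $J$ are active there.*

**Proof:** Condition on $g$ and on $(B,\kappa,b_0,a,p)$, assuming regularity and (3). By Lemma 4(iii) we may draw $X$ from $\mathbb Q$. Let $W$ be the $k$-dimensional space of vectors in $p^\perp$ that are constant on $J$. Then $E$ is the kernel of $X-P_WX$, which is independent of $P_WX$. So, given $E$, the restriction of $X$ to $E$ is a standard Gaussian map into $W$.

For $v\in W$ we have $|v|^2=|v_I|^2+|J|(p_I\cdot v_I)^2/p(J)^2$. Consequently the joint density of the vectors $P_Ez_i$, $i\in I$, is at most

$$(1+4n|p_I|^2)^{k/2}=e^{o(k)}$$

times that of independent standard Gaussian vectors. By Lemma 4(i), each $P_Ez_l$ with $l\notin B$ is standard Gaussian and independent of $\sigma_l$. The density of $\sigma_l$ is at most 1, because the half-normal density is below $0.8$ and the conditioning event has probability $1-o(1)$.

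Lemma 2 with $\beta=0$ now shows that w.o.p. $x$ exists and $|x|\le3r$. Since $g$ is independent of $E$, w.o.p. $g\cdot x=r|P_Eg|\ge\ell$.

As $\sum p_iz_i=0$, the common value of $z_l\cdot x$ on $J$ is

$$d=-\frac1{p(J)}\sum_{i\in I}p_i\,z_i\cdot x\le0.$$

By (4), $\kappa(b_0+x)=\kappa+d$, and all inputs in $J$ attain it. Lemma 3(iii) and (3) give $|d|\le C|p_I|\sqrt{nL}\,r=o(\eta/L^3)$, while $\kappa=h(0)\ge\eta/L^3$. So $\kappa+d>0$. □

### 4.2 Agreeing on Signs

By (W1), it remains to combine the inputs in $J$ into a vector with the required signs. We transfer the multipliers on $I$ to $J'$ by least squares.

**Lemma 8** *W.o.p., $b=b_0+x$ belongs to $\mathcal R$. If the user is balanced, it is obtained from a rescaling with $|\tau(j)-1|\le C/\sqrt L$ for all $j$.*

**Proof:** All estimates in this proof hold w.o.p. The construction of $b_0$ and $x$ commutes with orthogonal maps of $V$, applied to $g$ and all the $z_i$. In particular $w=u+b$ almost surely has no zero coordinate. Let

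$$\xi=\operatorname{sign}(w)/\sqrt n,\qquad \epsilon=\eta/L^4.$$

*The new multipliers.* Let $H$ be the space of vectors in $\mathbb R^B$ that are supported on $J'$ and orthogonal to $\mathbf 1$, $p$ and $a$. Define $A:H\to U^\perp$ by $Aq=\sum q_iz_i=X^Tq$. Let $F$ be the orthogonal complement of its image in $U^\perp$, and let $A^+$ be its pseudo-inverse, so that $AA^+\zeta=\zeta-P_F\zeta$. We have $K-2\le\dim F\le K+1$, and $x\in E\subseteq F$. Under $\mathbb Q$, the map $A$ is standard Gaussian. By (F2) and Lemma 4(iii), every row of $A^+$ therefore has norm at most $2/\sqrt K$.

Choose $\beta$ so that $f=p_I-\beta a_{J'}$ satisfies $a\cdot f=-\epsilon\,\xi\cdot\hat b_0$, and set

$$\zeta=X^Tf+\epsilon P_{U^\perp}\xi,\qquad p'=p-f+A^+\zeta.$$

Then $p'$ vanishes on $I$, equals $p$ on $J\setminus J'$, and satisfies

$$\sum_ip'_iz_i=\epsilon P_V\xi-P_F\zeta.\tag{5}$$

*The contribution of $f$.* The indices outside $J'$ have mass at most $K/n$. Regularity and Lemma 6 thus give $\sum_{J'}p_l|a_l|\ge L^{-3}/2$, and so $|a_{J'}|^2\gtrsim n$. By (3), $|\beta|\lesssim\eta/n$. Hence

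$$\|\beta a_{J'}\|_\infty\lesssim\eta/n,\qquad |\beta a_{J'}|=o(k^{3/2}/n^2).\tag{6}$$

Let $f_0$ be either $p_I$ or $a_{J'}$. Since $f_0\perp H$ and $H\subseteq p^\perp$, the vector $X^Tf_0$ is independent of $A$ under $\mathbb Q$. It is an isotropic Gaussian vector with variance at most $|f_0|^2$ in each direction. Therefore

$$\|A^+X^Tf_0\|_\infty\le2L|f_0|/\sqrt K,\qquad |P_FX^Tf_0|\le2\sqrt K|f_0|.$$

The unconditional law of $P_FX^Tf_0$ is invariant under orthogonal maps of $V$. Using (F1), (3) and (6), we obtain

$$\|A^+X^Tf\|_\infty\le\frac{CLk^{3/2}}{n^2\sqrt K}=o\Big(\frac K{n^2L^6}\Big),\qquad
\|P_FX^Tf\|_\infty\le\frac{CLK^2}{n^{5/2}}=o\Big(\frac\epsilon{\sqrt n}\Big).\tag{7}$$

*The contribution of $\xi$.* Condition on $b$, which determines $\xi$. The component of $\hat x$ along $b$ is $|x|/|b|\le\sqrt\eta$. The law of its remaining component is invariant under orthogonal maps of $V\cap b^\perp$. By (F1),

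$$|\xi\cdot\hat x|\le\sqrt\eta+L/\sqrt n.$$

Applied without conditioning, (F1) also gives $\|\hat x\|_\infty,\|\hat b_0\|_\infty\le L/\sqrt n$.

Next condition on both $b_0$ and $x$. Let $V'=V\cap\{b_0,x\}^\perp$ and $\xi'=P_{V'}\xi$. Now $\xi'$ is fixed, while the law of the inputs is invariant under orthogonal maps of $V'$. The rows of $A^+$ lie in $V'$, so (F1) gives

$$\epsilon\|A^+P_{U^\perp}\xi\|_\infty\le\frac{2\epsilon L}{\sqrt{nK}}\lesssim\frac{\eta^{3/4}}n.\tag{8}$$

Also, $F\cap V'$ is a uniformly random subspace of $V'$ of its dimension. Hence $P_F\xi'=\rho\xi'+\xi''$, where $\xi''\perp\xi'$, $0\le\rho\le2K/n$ and $|\xi''|^2\le2K/n$. Applying (F1) in $V'\cap\xi'^\perp$ gives $\|\xi''\|_\infty=o(1/\sqrt n)$. Therefore

$$P_F\xi-\rho P_V\xi=(1-\rho)(\xi\cdot\hat x)\hat x-\rho(\xi\cdot\hat b_0)\hat b_0+\xi''\tag{9}$$

has all coordinates $o(1/\sqrt n)$.

*The signs.* The lower bound on $p_l$ in (3) has order $\sqrt\eta/(nL^9)$. So (6), (7) and (8) give $p_l/2\le p'_l\le2p_l$ on $J$. By (3) and Lemma 6, $\sum p'_it_i$ lies between $\kappa/4$ and $2\kappa$. Since $\epsilon=o(\kappa)$, equations (5), (7) and (9) show that

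$$\mu:=\sum_ip'_i\lambda_i=\bar t\,u+\epsilon(1-\rho)\xi+v,$$

where $\kappa/5\le\bar t\le3\kappa$ and $\|v\|_\infty=o(\epsilon/\sqrt n)$. Now $u=w-b$, and $\|\bar t\,b\|_\infty\le CL\eta^2/\sqrt n=o(\epsilon/\sqrt n)$. Thus, uniformly in $j$,

$$\mu(j)=\bar t\,w(j)+(1+o(1))\,\epsilon\,\xi(j).$$

So $\mu$ agrees on signs with $w$, and $b\in\mathcal R$ by Lemma 7 and (W1).

By the optimality conditions, $w/\kappa(b)$ minimises the rescaled norm with $\tau(j)^2=\mu(j)/(\bar t\,w(j))$. For a balanced user $|w(j)|\ge1/(2\sqrt{nL})$, and $\epsilon/\bar t\le5/L$. Hence $\tau(j)^2=1+O(1/\sqrt L)$. □

**Proof of Theorems 1(i) and 2(i):** Apply Lemmas 7 and 8 to both $g$ and $-g$. W.o.p. there are $b_+,b_-\in\mathcal R$ with

$$g\cdot b_-\le g\cdot b_0-\ell,\qquad g\cdot b_+\ge g\cdot b_0+\ell,$$

and w.o.p. $|g\cdot b_0|\le CL\eta$. These two points give opposite strict preferences whenever $|t_0+g\cdot b_0|<\ell$. As $t_0$ is an independent standard normal variable, this has probability at least $c\min\{1,\ell\}$. The probability tends to 1 if $\ell\to\infty$, which holds when $m\le n^{9/7}/L^7$. This proves Theorem 1(i) and, by Lemma 8, the second sentence of Theorem 1(ii).

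If $m\le n^{5/3}/L^{18}$, then $\ell\ge cL^{3/2}\eta$, so w.o.p. $g\cdot b_-<0<g\cdot b_+$. Whatever the sign of $t_0$, one of the two points then agrees with the user, and $\gg_\Lambda$ cannot err. □

### 4.3 Deleting Features

A random user has some very small weights. Deleting the corresponding features has a larger effect than the construction above. Write $u_{(s)}$ for the $s$th smallest of the numbers $|u(j)|$. Representing a uniformly random $u$ as a normalised Gaussian vector, Chernoff bounds show that w.o.p.

$$cs/n^{3/2}\le u_{(s)}\le Cs/n^{3/2}\qquad(L^2\le s\le n/2).\tag{10}$$

**Proof of the lower bound in Theorem 1(iii):** Fix $u$ satisfying (10), and put $r'=\eta/200$. Let $S_0$ index its $s=\lfloor c_1n\eta^{2/3}\rfloor$ smallest weights, with $c_1$ small enough that $|u_{S_0}|\le r'/10$.

We first find a compatible vector vanishing on $S_0$. Apply Lemma 2 in $V$, with $c_i=t_i$, $\beta=0$ and radius parameter $r'$, to a $1/10$-net of the unit sphere of $W=P_V\mathbb R^{S_0}$. The net has size $e^{o(n)}$. So w.o.p. the convex set $P_W\mathcal C$ contains the ball of radius $r'/3$ in $W$. Let $u'=u-u_{S_0}$. The vector $b'=u'/|u'|^2-u$ lies in $V$ and has norm at most $r'/3$. Choose $b\in\mathcal C$ with $P_Wb=P_Wb'$. Then $u+b$ vanishes on $S_0$.

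Given the query, let

$$S_\pm=\{j\in S_0:\pm\gamma(j)u(j)>0\},\qquad \Sigma_\pm=\sum_{j\in S_\pm}|\gamma(j)u(j)|.$$

By (10), w.o.p. both sums are at least $\ell'=c\sqrt n\,\eta^{4/3}$. Note that $\ell'\ge cn^{1/6}\eta$.

The shortest element of $G$ vanishing on $S_\pm$ is pointwise undominated, so by Lemma 1 it is a limit of rescale-optimal vectors. Put $u_\pm=u-u_{S_\pm}$. By Lemma 3(i), this element is a positive multiple of $u_\pm/|u_\pm|^2+v_\pm$, where $v_\pm$ vanishes on $S_\pm$, is orthogonal to $u_\pm$, and has norm at most $C_0\eta$. Given $\gamma$, the law of $v_\pm$ is invariant under orthogonal maps of the subspace defined by the first two conditions. By (F1), the score of the query is w.o.p.

$$(t_0\mp\Sigma_\pm)/|u_\pm|^2+O(L\eta).$$

The two scores have opposite strict signs when $|t_0|\le\ell'/2$, and so do the scores of nearby rescale-optimal vectors. Since $\ell'=cn^{11/6}/m^{4/3}$, both lower-bound claims follow. □

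## 5 Nearly Optimal Vectors

The upper bounds rest on the next result. It says that the vectors within $k^3/(n^2m)$ of optimality occupy no more room, up to logarithms, than the face used in Section 4.1.

Fix $y$ with $|y|\le R$, and let $k$ now be any integer with $L^2\le k\le n/L^6$. Define the convex set

$$D=\{x\in V:\ \kappa(b_y+x)-y\cdot(b_y+x)\ge h(y)-\Delta\},\qquad \Delta=\frac{k^3}{n^2m}.$$

**Proposition 3** *Outside an event of probability $e^{-ck}$, if $\mathcal E$ holds then*

$$\operatorname{rad}(D)\le L^{40}k/m,\qquad \operatorname{wid}(D)\le L^{41}k^{3/2}/m.$$

**Proof:** Write $b=b_y$. By Lemma 5 and Proposition 2(i), we may assume that the basis is regular and $p_{(k)}>k/(n^2L^6)$. We make no further use of $\mathcal E$. Let $J$ be $B$ with the $k$ smallest multipliers removed, and let

$$E=U+\{x\in V:z_l\cdot x\text{ has the same value for all }l\in J\}.$$

Then $\dim E\le k+2$.

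*The basic constraints keep $D$ near $E$.* For $i\in J$, let $f^i=e_i-(p_i/p(J))\mathbf 1\in\mathbb R^J$. Then $f^i\perp p_J$ and $|f^i|\le L$. Let $x^i\in U^\perp$ be the shortest solution of $X_Jx=f^i$, where $X_J$ consists of the rows in $J$.

Under $\mathbb Q$ we have $X_J=\Gamma^{1/2}Y$, with $Y$ standard Gaussian and $\Gamma=\mathrm{Id}-p_Jp_J^T/|p|^2$. The matrix $\Gamma$ is invertible and fixes $f^i$. So (F2) applies, with at least $k-2$ degrees of freedom. By Lemma 4(iii), except with probability $e^{-ck}$, we have $|x^i|\le2L/\sqrt k$ for all $i\in J$.

Take $x\in D$, and let $\sigma_i\ge0$ be the slacks at $b+x$. For $i\in B$ we have $\sigma_i=z_i\cdot x-\kappa(b+x)+\kappa(b)$. It follows that

$$\sum_{i\in B}p_i\sigma_i\le\Delta,\qquad x-\sum_{i\in J}\sigma_ix^i\in E.$$

Hence $P_{E^\perp}x$ belongs to the convex hull $\mathcal K$ of $0$ and the points $\Delta P_{E^\perp}x^i/p_i$, $i\in J$. There are at most $n$ such points, each of norm at most $2L^7k^{3/2}/m$. Thus

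$$\operatorname{wid}(\mathcal K)\le L^8k^{3/2}/m,\qquad \operatorname{wid}(D)\le2\sqrt{k+2}\,\operatorname{rad}(D)+\operatorname{wid}(\mathcal K).$$

It remains to bound the radius.

*The other constraints bound the radius.* Condition on the basic inputs, and put $r=L^{40}k/m$ and $\delta=L^{-4}$. Call an input outside $B$ *close* if its slack at $b$ is at most $\rho=r\delta/8$.

Consider an input $(t,z)$ with the original law. Given $z$, the probability that $0<t+z\cdot b-\kappa\le\rho$ is at most $\rho$. On the slab $|(z-y)\cdot\hat b|\le\delta$ it is at least $c\rho$, because regularity gives

$$\kappa-z\cdot b=h(y)-(z-y)\cdot b\in[0,1].$$

By Lemma 4(i), except with probability $e^{-k}$, the number $M$ of close inputs is at least $cm\rho\delta\ge cL^{32}k$.

Given which inputs are close, their vectors $z_l$ are independent. Their density with respect to Gaussian measure depends only on $z\cdot\hat b$, is at most $C/\delta$, and is at least $c$ on the slab. For any unit $\theta\in V$, consider the disc of radius $\delta$ around the projection of $y$, in a plane containing $\theta$ and $b$. Integrating over the part of this disc where $(z-y)\cdot\theta\le-\delta/2$ gives

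$$\Pr\big((z_l-y)\cdot\theta\le-\delta/2\big)\ge c\delta^2.\tag{11}$$

Let $\psi$ equal 1 on $(-\infty,-\delta/2]$ and 0 on $[-\delta/4,\infty)$, and be linear in between. Let $\Psi(\theta)$ be the average of $\psi((z_l-y)\cdot\theta)$ over the close inputs. Let $T$ be the set of unit vectors $\theta\in V$ with $rP_{E^\perp}\theta\in\mathcal K$. We have $\mathbb E|P_E(z_l-y)|^2\le Ck/\delta$, and $P_{E^\perp}(z_l-y)$ is standard Gaussian because $U\subseteq E$. Symmetrisation and contraction give

$$\mathbb E\sup_{\theta\in T}|\Psi(\theta)-\mathbb E\Psi(\theta)|\le\frac{C}{\delta\sqrt M}\Big(\sqrt{k/\delta}+\frac{\operatorname{wid}(\mathcal K)}r\Big)=o(\delta^2).$$

By (11) and the bounded differences inequality, $\Psi$ is positive throughout $T$, except with probability $e^{-cM\delta^4}\le e^{-k}$.

Suppose then that $x\in D$ has norm $r$. Since $\hat x\in T$, some close input has $(z_l-y)\cdot x\le-r\delta/4$. This input shows that

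$$\kappa(b+x)-y\cdot(b+x)\le h(y)+\rho-r\delta/4<h(y)-\Delta,$$

a contradiction. As $D$ is convex and contains 0, its radius is at most $r$. □

We next identify changes of tilt that keep the optimum in $b_y+D$. Let $\Pi_y$ be the projection onto $V\cap y^\perp$. For an integer $s\ge1$, define

$$\mathcal T(s,\epsilon)=\{v\in\mathbb R^n:\ \|v\|_1\le\epsilon\sqrt s,\ \|v\|_\infty\le\epsilon/\sqrt s\}.$$

The extreme points of this set have $s$ non-zero coordinates and norm $\epsilon$.

**Corollary 1** *Let $s\le k/L^2$ and $\epsilon\le L^{-43}(k/n)^{3/2}$. Outside an event of probability $e^{-ck}$, the following holds on $\mathcal E$. For all $v\in\mathcal T(s,\epsilon)$ and $v'\in V$ with $|v'|\le n^{-5}$, every optimum for the tilt $y+\Pi_yv+v'$ lies in $b_y+D$.*

**Proof:** The law of $D$ is invariant under orthogonal maps of $V\cap y^\perp$. So we may fix a set $D$ satisfying Proposition 3, and apply a uniformly random such map to it. For a fixed unit vector $v$, concentration on the sphere gives

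$$\sup_{x\in D}|\Pi_yv\cdot x|\le\frac C{\sqrt n}\big(\operatorname{wid}(D)+\sqrt k\operatorname{rad}(D)\big),$$

except with probability $e^{-k}$. Take a union bound over $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. Together these have at most $(5n)^s\le e^{k/2}$ points. We obtain the bound $L^{42}k^{3/2}/(m\sqrt n)$ for all $s$-sparse unit vectors $v$. Consequently every change of tilt $d=\Pi_yv+v'$ in the statement satisfies $|d\cdot x|<\Delta$ on $D$.

Suppose an optimum $b'$ for $y+d$ lies outside $b_y+D$. The segment from $b_y$ to $b'$ contains a point $b_y+x$ at which the objective for $y$ equals $h(y)-\Delta$. By concavity, the objective for $y+d$ is at least as large there as at $b_y$. This says $-\Delta-d\cdot x\ge0$, a contradiction. □

## 6 The Width of the Rescale-Optimal Set

Here we show that the tilts produced by rescaling are nearly sparse, and apply Corollary 1 at every level of sparsity. For any user and $1\le s\le n$, put

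$$\epsilon_s=\frac{2C_0\eta}{u_{(s)}\sqrt s},\qquad k_s=\max\big\{s,\ n\min\{1,\epsilon_s\}^{2/3}\big\},$$

with $\epsilon_s=\infty$ if $u_{(s)}=0$. The proof of the general upper bound uses two lemmas.

**Lemma 9** *Suppose that $\mathcal E$ holds and $\epsilon_s\le1$. Let $b\in\mathcal R$, and let $\mu$ be as in (1). Then $\mu=\mu_s+v$, where $\mu_s$ has at most $3s$ non-zero coordinates and $v\in\mathcal T(s,\epsilon_s)$. If $s=1$ we can take $\mu_s=0$.*

**Proof:** Fewer than $s$ coordinates have $|u(j)|<u_{(s)}$. Since $|b|\le C_0\eta\le u_{(s)}\sqrt s/2$, fewer than $s$ have $|b(j)|>u_{(s)}/2$. On all other coordinates $|u(j)+b(j)|\ge u_{(s)}/2$. By (1), the restriction of $\mu$ to them has $\ell_1$ norm at most $2C_0\eta/u_{(s)}=\epsilon_s\sqrt s$. Removing its $s$ largest entries in absolute value leaves an element of $\mathcal T(s,\epsilon_s)$. For $s=1$ there are no exceptional coordinates, and $\mu$ itself lies in $\mathcal T(1,\epsilon_1)$. □

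**Lemma 10** *For each $s$, w.o.p. $\mathcal R$ can be covered by at most $e^{CsL}$ sets, each of diameter $\lesssim k_s/m$ and width $\lesssim k_s^{3/2}/m$. For $s=1$, a single set suffices.*

**Proof:** Put $k=\lceil L^{30}k_s\rceil$. If $k>n/L^6$ then $k_s\gtrsim n$, and the ball of radius $C_0\eta$ suffices. Otherwise $\epsilon_s\le1$, and $k,s,\epsilon_s$ meet the conditions of Corollary 1. For $s=1$, the claim follows from Lemma 9, Proposition 3 and Corollary 1, with $y=0$.

For general $s$, let $\mathcal N$ be an $n^{-7}$-net of the unit vectors in the union of the spaces $P_V\mathbb R^S$, $|S|=3s$. We can take $|\mathcal N|\le e^{CsL}=e^{o(n)}$. For $b\in\mathcal R$, write $\mu=\mu_s+v$ as in Lemma 9. Let $\nu=|P_V\mu_s|$, and choose $e\in\mathcal N$ with $|P_V\mu_s-\nu e|\le\nu n^{-7}$. The tilt of $b$ is then

$$P_V\mu=\nu e+d,\qquad |d|\le1+\nu n^{-7}.$$

We first bound $\nu$. Apply Lemma 2 in $V$ with $r=2C_0\eta$ and $c_i=t_i+\beta r$, where $\beta$ is a sufficiently large constant depending only on $C_0$. W.o.p., for every $e\in\mathcal N$ there is $x$ with $x\cdot e=-r$, $|x|\le3r$ and $\kappa(x)\ge-\beta r$. Comparing the tilted objective at $x$ with its maximum at $b$, and using Lemma 3(i), gives

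$$-\beta r+\nu r-3r|d|\le\tfrac r2(1+\nu+|d|).$$

So $\nu\le2\beta+9$ and $|P_V\mu|\le2\beta+11$. We fix $R=2\beta+12$.

Let $y$ be $e$ times the non-zero multiple of $n^{-6}$ nearest to $\mu\cdot e$. Then $|y|\le R$, and

$$P_V\mu=y+\Pi_yv+v',\qquad |v'|\le n^{-5}.$$

These tilts $y$ belong to a deterministic set of size at most $e^{CsL}$. Since $k\ge L^{30}s$, w.o.p. Proposition 3 and Corollary 1 hold for all of them. The corresponding sets $b_y+D$ form the required cover. □

**Theorem 3** *For every user and every power of two $s_1\le n$, w.o.p.*

$$\operatorname{wid}(\mathcal R)\lesssim\frac1m\Big(\max_{s\le s_1}\sqrt s\,k_s+k_{s_1}^{3/2}\Big).$$

*The same bound holds for $\mathrm{und}$.*

**Proof:** We chain over $s=1,2,4,\dots,s_1$. Choose a representative in each set of the cover in Lemma 10, and let $\pi_s(b)$ be the representative of a set containing $b$. The map $\pi_1$ is constant.

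The difference $\pi_{2s}(b)-\pi_s(b)$ takes at most $e^{CsL}$ values, each of norm $\lesssim(k_s+k_{2s})/m$. These values form a set of width $\lesssim\sqrt s(k_s+k_{2s})/m$.

The remainders $b-\pi_{s_1}(b)$ lie in a union of $e^{Cs_1L}$ sets that contain 0. Each has radius $\lesssim k_{s_1}/m$ and width $\lesssim k_{s_1}^{3/2}/m$. By Gaussian concentration and $s_1\le k_{s_1}$, their union also has width $\lesssim k_{s_1}^{3/2}/m$.

Adding these $O(L)$ contributions bounds $\operatorname{wid}(\mathcal R)$, and (2) gives the last statement. □

**Proof of the upper bounds in Theorem 1:** For a balanced user, $\epsilon_s\lesssim\eta\sqrt{n/s}$. Take $s_1$ within a factor two of $n\sqrt\eta$. For $s\le s_1$ we have $k_s\lesssim s_1^{4/3}s^{-1/3}$. Theorem 3 gives

$$\mathrm{und}\lesssim s_1^{3/2}/m\lesssim n^{9/4}/m^{7/4}.$$

For a user satisfying (10), put $s_0=n\eta^{2/3}$, and take $s_1$ within a factor two of $\sqrt{ns_0}$. For $s\le s_0$ use $k_s\le n$. For $s_0\le s\le s_1$ we have $\epsilon_s\le C(s_0/s)^{3/2}$, and so $k_s\le Cns_0/s$. Theorem 3 gives

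$$\mathrm{und}\lesssim n\sqrt{s_0}/m=n^{11/6}/m^{4/3}.\qquad\square$$

**Proof of Theorem 2(ii):** Whenever $\gg_\Lambda$ decides a query, it agrees with $>^{mm}_\Lambda$. Hence $\mathrm{err}^{mm}-\mathrm{und}\le\mathrm{err}\le\mathrm{err}^{mm}$. By Theorem 1(ii) and $\mathrm{err}^{mm}\ge c\eta$, we have $\mathrm{und}/\mathrm{err}^{mm}\lesssim n^{5/4}/m^{3/4}$. So this ratio tends to zero when $m\ge n^{5/3}L^C$ with $C$ large enough. □

Taking the closure of $\mathcal R$ does not change its width. Lemma 1 therefore extends the upper bounds well beyond rescaled Euclidean norms.

**Corollary 2** *The upper bounds in Theorems 1 and 3 also bound the probability that some two pointwise undominated elements of $G$ disagree on the query. In particular, they apply simultaneously to the minimisers over $G$ of all regularisers that are strictly increasing in each $|w(j)|$, whether convex or not.*

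## 7 Discussion

We have determined the sample size at which the predictions of a maximum margin learner become independent of feature units, for balanced and for random users in the Gaussian model. It is polynomially larger than the size needed for accuracy, and polynomially smaller than the size needed for cone-based inference. This gives a theoretical basis for the gap in decisiveness that Wilson and Montazery observed. It also shows a limit to the protection that their relation offers: for a balanced user with more than about $n^{5/3}$ comparisons, all rescalings make nearly the same mistakes.

The results are asymptotic, and the logarithmic factors are too large to give useful numbers for a small set of features. Theorem 1(i) and Theorem 3 apply to all users, but we have not found matching bounds for every profile of weights. Other open directions include correlated or non-Gaussian features, inconsistent inputs, and comparisons chosen actively to make the rescale-optimal set small.

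## Appendix

We use Gordon's theorem in the form given by Thrampoulidis *et al.* [2014, Theorem II.1(i)]. Let $Y$ be a standard Gaussian matrix, and let $g,g'$ be independent standard Gaussian vectors. If $v$ and $x$ range over compact sets and $\psi$ is continuous, then for every real $s$,

$$\Pr\Big(\min_v\max_x\,[v\cdot Yx+\psi(v,x)]<s\Big)\le2\Pr\Big(\min_v\max_x\,\big[|x|\,g\cdot v+|v|\,g'\cdot x+\psi(v,x)\big]\le s\Big).$$

**Proof of Lemma 2**

We seek $x=r\theta+x'$ with $x'\perp\theta$ and $|x'|\le2r$. Put $c'_i=c_i+r\,v_i\cdot\theta$. Let $Y$ have rows $P_{\theta^\perp}v_i$, so that it is independent of $c'$. If there is no solution, separation gives a unit vector $v\ge0$ with

$$\max_{|x'|=2r}v\cdot(c'+Yx')<0.$$

By Gordon's theorem, this has probability at most twice that of $|(c'+2rg)_-|\ge2r|g'|$, where $g'\in\mathbb R^{k-1}$ and the subscript denotes the negative part. The latter event can be written as

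$$\sum_iY_i\ge\tfrac45|g'|^2,\qquad Y_i=\Big(\frac{c_i}{\sqrt5\,r}+\tilde g_i\Big)_-^2,$$

with independent standard normal variables $\tilde g_i$.

Except with probability $Ce^{-ck}$, the right-hand side exceeds $0.75k$, and the terms with $c_i=0$ sum to at most $0.55k$. For each other term, the assumptions on $c_i$ give

$$\mathbb Ee^{Y_i/4}\le1+\sqrt5\,r\int_{\beta/\sqrt5}^\infty\frac{s\,e^{-s^2/4}}{\sqrt{2\pi}}\,ds\le1+2re^{-\beta^2/20}.$$

So their sum exceeds $k/5$ with probability at most $e^{k/50-k/20}$. □

**Proof of Lemma 3**

Fix $\rho\ge1$. Every open halfspace of $V$ that meets the ball of radius $\rho$ has Gaussian measure bounded below in terms of $\rho$. Halfspaces of $V$ have VC dimension $n$. By the $\varepsilon$-net theorem [Blumer *et al.*, 1989], a sample of $O_\rho(n)$ Gaussian points meets all these halfspaces, except with probability $e^{-n}$. Its convex hull then contains the ball.

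Apply this to the inputs with the smallest $t_i$, which w.o.p. all have $t_i\le C(\rho)\eta$. We obtain

$$0\le h(y)\le C(\rho)\eta\qquad(|y|\le\rho).$$

For (i), take $C_0=C(1)$. For $b\ne0$ we have $\kappa(b)+|b|\le h(-\hat b)\le C_0\eta$, and also $\kappa(0)\le h(0)\le C_0\eta$. Some convex combination of the $\lambda_i$ is a positive multiple of $u$, so every compatible $w$ has $w\cdot u>0$.

For (ii), take $\rho=R+1$. If $b\ne0$ is optimal for $y$, then $h(y-\hat b)\ge h(y)+|b|$, which bounds $|b|$. To bound $|p|$, let $T$ be the set of unit vectors $v\in\mathbb R^m$ with $\|v\|_1\le c\sqrt{n/L}$. For small $c$, the mean of $\sup_{v\in T}g\cdot v$ is at most $\sqrt n/8$. Gordon's theorem and Gaussian concentration show that w.o.p. $|\sum v_iz_i|\ge\sqrt n/2$ for all $v\in T$. A probability vector with $|p|\ge c^{-1}\sqrt{L/n}$ has $\hat p\in T$, and hence $|\sum p_iz_i|\ge\sqrt L/(2c)>R$. So it is not feasible for $y$.

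Part (iii) follows from the Gaussian tail bound for the operator norm, with a union bound over at most $m^n$ subsets. □
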